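# The Critical Temperature of Distribution-aware Sub-model Extraction in Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedDSE lets each federated client train the neurons that its own data activate most, sampling them through a softmax with temperature $T$. A lower temperature tailors the sub-models more closely, but existing analyses do not say how far it can be lowered. We answer this question for wide two-layer ReLU networks with both layers trained on the logistic loss. For data with neural tangent margin $\gamma$, the worst-case critical temperature is $\Theta(1/\gamma)$. Above this order, the average loss of the global model vanishes at every fixed extraction ratio. Below it, including at $T=0$, two clients suffice to make the global loss diverge. Every finite positive temperature also admits two stronger failures. In the first, each sub-model classifies its local data perfectly while the global model misclassifies 99% of the training data. In the second, re-ranking the neurons reverses the effect of gradient descent, and the clients' own loss grows linearly in the number of rounds. Uniformly random extraction succeeds on all these datasets.

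**CCS CONCEPTS:** Theory of computation → Machine learning theory.

**KEYWORDS:** Federated learning; Sub-model extraction; Temperature; Margin

## 1 INTRODUCTION

A device that cannot train a large network can still join federated learning by training a subset of its neurons. Early methods choose this subset randomly [2], by position [3], or in rotation [4]. FedDSE [1] instead favors neurons with high activation on the local data, so that dissimilar clients compete less for the same neurons. Its temperature $T$ interpolates between TopK selection at $T=0$ and uniform selection at $T=\infty$.

This parameter has a large effect. With quarter-width sub-models and highly heterogeneous data, the reported accuracy is 81.25% at $T=0$ and 96.59% at $T=1$ [1, Table 2]. However, the temperature does not appear in the convergence bound for FedDSE, and that bound does not vanish at a fixed extraction ratio [1, Theorem 6]. We therefore ask: *how distribution-aware can extraction be before training the sub-models stops training the global model?*

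The difficulty is that activation-based masks separate three objects that ordinarily coincide: the update direction, the gradient of the global prediction, and the gradient of the sub-model prediction. They differ by $O(1/T)$. We show that training tolerates this difference up to the order of the margin and, in the worst case, no further. Our contributions are as follows.

- We prove that the average global loss vanishes when $T\ge C/\gamma$. The constant depends only on the extraction ratio.
- We prove a matching lower bound. For each $T\in[0,c/\gamma]$, the global loss diverges on some two-client federation of margin at least $\gamma$.
- We show that failure can be invisible to the sub-models, which may all be perfect while the global model is wrong on almost all the data.
- We give twelve samples on which the sub-models' own loss grows linearly, for every learning rate and every number of local steps.

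## 2 RELATED WORKS

Earlier analyses fall into two groups, according to whether they use the structure of the network.

### 2.1 Sub-model training with general objectives

Convergence bounds are known for general masks [5], random and rolling masks [6], magnitude-based masks [7], and Fisher-based masks [8]. Like the bound in [1], they contain a residual term caused by masking. Shulgin and Richtárik [9] exhibit such a bias for quadratic objectives. Moayedikia and Troncoso Lora [10] study a failure caused by parameters that no client trains. These results do not locate a temperature threshold. In our two stronger failures, every client trains every neuron with probability bounded away from zero.

### 2.2 Masked training of wide networks

We work in the neural tangent regime [11], with a margin of the type used by Ji and Telgarsky [12]. The closest positive result is that of Mianjy and Arora [13], who obtain an $\widetilde O(1/t)$ rate for dropout. Liao and Kyrillidis [14] treat distributed training with random masks. Both give finite-width bounds, but require masks independent of the activations, which corresponds to $T=\infty$. We determine how far this requirement can be relaxed in the wide limit.

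Our upper bound adapts Novikoff's perceptron argument [15]. Asymmetric tangent kernels also arise with surrogate gradients [16]. That a mask can encode a label was observed in explanation methods [17]. Feedback from parameters to the training distribution is the subject of performative prediction [18]. Our description of weighted sampling comes from order sampling [19].

## 3 PRELIMINARIES

**Data and network.** A *federation* consists of $N$ clients with finite datasets $\mathbb D_n$. Each sample $x\in\mathbb R^d$ has an owner $n(x)$, a label $y_x=\pm1$, and a weight $p_x>0$. Weights sum to one within each client, and $0<|x|\le2$.

A neuron $\theta=(a,w)$ computes $\phi_x(\theta)=a\sigma(w\cdot x)$, where $\sigma$ is the ReLU. The $m$ neurons are initialized independently, with $a$ a uniform sign and $w\sim\mathcal N(0,I)$ independent of $a$. Fix an extraction ratio $r\in(0,1)$. The global model and the sub-models at the start of round $t$ are
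$$f_t(x)=\frac1{\sqrt m}\sum_i\phi_x(\theta_{i,t}),\qquad f^n_t(x)=\frac1{r\sqrt m}\sum_iM^n_{i,t}\phi_x(\theta_{i,t}).$$

**FedDSE.** As in the analysis of [1], all clients participate. A round has three steps.

1. Client $n$ scores neurons by $h_n(w)=\sum_{x\in\mathbb D_n}p_x\sigma(w\cdot x)$. Its binary mask $M^n$ selects $\lfloor rm\rfloor$ neurons without replacement, with weights $e^{h_n/T}$. At $T=0$ it selects the highest scores, breaking ties by index.
2. The client takes $E$ full-batch gradient steps of size $\eta>0$ on both layers of its sub-model, using $\ell(z)=\log(1+e^{-z})$.
3. The server combines the updates of neuron $i$ with weights $\omega_i^n=M_i^n/\max(1,\sum_{n'}M_i^{n'})$.

Write $z_{t,x}=y_xf_t^{n(x)}(x)$. The global loss and the clients' own loss are
$$F_t=\frac1N\sum_xp_x\ell(y_xf_t(x)),\qquad F_t^{\rm sub}=\frac1N\sum_xp_x\ell(z_{t,x}).$$

**Margin.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L^2$ inner product and norm of vector fields under the initialization law of $\theta$. With $J_x=\nabla\phi_x$, the margin of a federation is
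$$\min\Big\{\Big\|\sum_xv_xy_xJ_x\Big\|:\ v\ge0,\ \sum_xv_x=1\Big\}.\tag{1}$$
It is at most $2$, since $\|J_x\|=|x|$.

**Conventions.** An event holds *with high probability* (w.h.p.) if $\lim_{t\to\infty}\liminf_{m\to\infty}\Pr(\text{event})=1$. Positive constants $c,C$ depend only on $r$, and on the parameter $p$ when it is present. Constants $c',C'$ may also depend on the federation, $T$, $\eta$ and $E$, but never on $t$ or $m$. Their values may change between occurrences.

## 4 CHALLENGES AND MOTIVATIONS

### 4.1 Extraction Separates Three Gradients

For $T>0$, the limiting probability that client $n$ selects a neuron is
$$\pi_n(w)=1-\exp\big(-\lambda_ne^{h_n(w)/T}\big),$$
where $\lambda_n$ is determined by $\mathbb E\pi_n=r$. For $T=0$ we assume $\Pr(h_n=0)<1-r$ and put $\pi_n=\mathbf 1\{h_n>\tau_n\}$, again with mean $r$.

Let $\omega_*=(1-(1-r)^N)/N$. Define $b_n(w)$ as the mean of $\omega^n/\omega_*$ when the mask entries are independent Bernoulli variables with parameters $\pi_{n'}(w)$. Set
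$$U_x=b_{n(x)}J_x,\qquad P_x=r^{-1}\nabla(\pi_{n(x)}\phi_x).$$
Training moves along $U_x$, the global model responds through $J_x$, and the sub-model responds through $P_x$. The term $\phi_x\nabla\pi_n$ in $P_x$ records the re-ranking of neurons. Define
$$G_{xx'}=y_xy_{x'}\langle J_x,U_{x'}\rangle,\qquad K_{xx'}=y_xy_{x'}\langle P_x,U_{x'}\rangle.$$
We use $P_x$ and $K$ only when $T>0$.

Let $z^e_{u,x}$ be the sub-model margin before local step $e$ of round $u$. The amount of training is measured by
$$s_{u,x}=\frac{\eta\omega_*p_x}{r}\sum_{e=1}^E|\ell'(z^e_{u,x})|,\qquad A_{u,x}=\sum_{v<u}s_{v,x},$$
with totals $s_u=\sum_xs_{u,x}\le\eta E/r$ and $S_u=\sum_xA_{u,x}$.

**Lemma 1.** *Let $T>0$. There is $Z=C'\sqrt{\log t}$ such that w.h.p., for all $u\le t$ and all samples $x$:*

*(a) $|y_xf_u(x)-(GA_u)_x|\le Z$;*

*(b) $|z_{u,x}-(KA_u)_x|\le Z$;*

*(c) $s_{u,x}=(\eta E\omega_*/r)\,p_x|\ell'(\tilde z)|$ for some $\tilde z$ within $C'$ of $z_{u,x}$.*

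*For $T=0$, parts (a) and (c) hold, and $|z_{u,x}|\le Z+C'S_u$.*

### 4.2 Temperature Controls the Separation

**Lemma 2.** *For $T>0$, we have $r-1/T\le\pi_n\le r+h_n/T$. There is $C_0=C_0(r)$ such that, for $T\ge2/r$,*
$$\|P_x-J_x\|\le C_0/T,\qquad\|U_x-J_x\|\le C_0/T.$$

Appendix A proves both lemmas. They suggest that $1/T$ should be compared with the margin.

## 5 DESIGN OF HARD FEDERATIONS

Both constructions have two clients, named $+$ and $-$. With $e_0,e_1,\dots$ the standard basis, client $\pm$ holds $q$ equally weighted *probes*
$$e_j\mp\alpha e_0,\qquad j=1,\dots,q,$$
with label $\pm1$. The remaining samples, called *anchors*, shape the scores. Below, $L$ is a large constant and $\beta$ is a small constant.

**The leaking federation.** Take $q=\lceil L(1+T)\rceil$ and $\alpha=1/q$. Client $\pm$ has the single anchor $\pm e_0$, with label $\pm1$ and weight $p\in(0,1/2]$.

Informally, the global model learns a positive multiple of $x_0$. On each probe, this has size $\alpha$ and the wrong sign. Each mask adds an offset of order $1/T$ with the sign of its owner's label, which hides the error.

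**The runaway federation.** Take $q=2$ and $\alpha=(LT)^{-2}$. Client $+$ has the four anchors $e_j\pm\beta e_3$, $j=1,2$, with label $-1$. Client $-$ has the four anchors $e_j\pm\beta e_4$, with label $+1$. All weights are $1/6$.

Here the anchors make the scores differ in thin layers around $w_1=0$ and $w_2=0$. Informally, training pushes helpful neurons out of the layer in which their client favors them. The fall in selection probability outweighs the gain in activation.

## 6 THEORETICAL ANALYSIS

All statements hold for every $\eta>0$ and $E\ge1$. The hard federations do not depend on these two parameters.

### 6.1 Convergence at High Temperature

**Theorem 1.** *There is $C_*=C_*(r)$ such that, if the margin is at least $\gamma>0$ and $T\ge C_*/\gamma$, then w.h.p.*
$$\frac1t\sum_{u<t}F_u^{\rm sub}\le\frac{C'\log^2t}{t},\qquad\frac1t\sum_{u<t}F_u\le t^{-1+C_*/(2\gamma T)+o(1)}.$$

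Appendix B contains the proof. The threshold is independent of the dimension, the sample size and the number of clients. Taking $T=\infty$ shows that uniform extraction succeeds on every federation below.

### 6.2 Failure at Low Temperature

**Theorem 2.** *For every $T\in[0,\infty)$, there is a two-client federation with one class per client and margin at least $c/(1+T)$ on which, w.h.p., $F_u\ge c'\log t$ for all $u\in[t/2,t]$.*

**Theorem 3.** *Let $p\in(0,1/2]$ and $T\in(0,\infty)$. There is a two-client federation of margin at least $c\min(T,1/T)$ on which the following hold w.h.p. for all $u\in[t/2,t]$:*

- *every sample has sub-model margin at least $c'\log t$;*
- *samples carrying a fraction $1-p$ of the total weight have global margin at most $-c'\log t$.*

**Theorem 4.** *For every $T\in(0,\infty)$, there is a two-client federation of twelve samples in $\mathbb R^5$, with margin at least $c\min(T,1/T)$, on which w.h.p. $F_u^{\rm sub}\ge c't$ for all $u\in[t/2,t]$.*

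Appendix C contains the proofs. Theorem 4 shows that the order $1/\gamma$ in Theorem 1 is necessary even if only the sub-models are deployed.

### 6.3 The Critical Temperature

Call $T$ *$\gamma$-safe* if, for every federation of margin at least $\gamma$ and every $\epsilon>0$, we have $t^{-1}\sum_{u<t}F_u\le\epsilon$ w.h.p.

**Corollary 5.** *For $0<\gamma\le c$, every $T\ge C_*/\gamma$ is $\gamma$-safe, and no $T\le c/\gamma$ is. At a $\gamma$-safe temperature, the limiting fraction of neurons shared by two given clients in a round is $r^2+O(\gamma^2)$.*

*Proof.* Apply Theorems 1 and 2, with $c$ half the constant in Theorem 2. By Step 2 of Appendix A.1, the shared fraction tends to $\mathbb E[\pi_n\pi_{n'}]=r^2+\mathbb E[(\pi_n-r)(\pi_{n'}-r)]$. Lemma 2 bounds the last term by $O(T^{-2})$. ∎

Uniform extraction has overlap $r^2$. A temperature that is safe in the worst case can therefore reduce this measure of neuron competition by only $O(\gamma^2)$.

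## 7 CONCLUSION

In wide two-layer ReLU networks, the worst-case critical temperature of FedDSE is $\Theta(1/\gamma)$. Below it, masks can conceal the errors of the global model or turn local descent into ascent.

These results concern training loss, take the width to infinity first, and assume a common extraction ratio. We report no experiments and do not claim that either mechanism explains the measurements in [1]. Explicit width bounds, deeper networks, and Theorems 3 and 4 at $T=0$ are left open.

## A PROOFS OF THE GENERAL LEMMAS

### A.1 Proof of Lemma 1

Fix $t$ and let $m\to\infty$. In this proof, $O(\cdot)$ may depend on $t$, whereas $C'$ may not.

**Step 1: displacement.** We have $|\nabla\phi_x(\theta)|\le2|\theta|$ and $|\ell'|\le1$. Hence all local and global iterates of neuron $i$ lie in a ball of radius $O(|\theta_{i,0}|/\sqrt m)$ around $\theta_{i,0}$. The largest radius is $o_P(1)$.

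Call $i$ *regular* if its ball meets none of the hyperplanes $w\cdot x=0$. By dominated convergence, any polynomial in $|\theta_{i,0}|$ sums to $o_P(m)$ over the irregular neurons. For regular neurons,
$$\sqrt m(\theta_{i,u}-\theta_{i,0})=\sum_{v<u}\sum_xs_{v,x}y_x\frac{\omega^{n(x)}_{i,v}}{\omega_*}J_x(\theta_{i,0})+O\Big(\frac{|\theta_{i,0}|}{\sqrt m}\Big).\tag{2}$$

**Step 2: masks.** For $T>0$, weighted sampling selects the smallest keys $X_i=\xi_ie^{-h_n(w_{i,u})/T}$, where the $\xi_i$ are fresh independent standard exponentials. Let $\hat\lambda$ be the largest selected key.

Up to a uniform factor $1+o_P(1)$, the keys equal the i.i.d. variables $X_i^0=\xi_ie^{-h_n(w_{i,0})/T}$. Their distribution function is continuous and strictly increasing on $(0,\infty)$, with $r$-quantile $\lambda_n$. Thus $\hat\lambda\to\lambda_n$ in probability, and the mask equals $\mathbf 1\{X_i^0\le\lambda_n\}$ outside $o_P(m)$ indices.

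For $T=0$, the same holds with the mask $\mathbf 1\{h_n(w_{i,0})>\tau_n\}$. Indeed, $\tau_n>0$, and $h_n(w)=|w|h_n(w/|w|)$ has a positive continuous density on $(0,\infty)$.

In both cases, Cauchy–Schwarz and the law of large numbers give, for every measurable $\chi$ of polynomial growth,
$$\frac1m\sum_i\frac{\omega^n_{i,u}}{\omega_*}\chi(\theta_{i,0})=\mathbb E[b_n\chi]+o_P(1).\tag{3}$$

**Step 3: linearization.** Let $\pi^\lambda$ denote $\pi_{n(x)}$ with $\lambda_n$ replaced by $\lambda$. Take $k=\phi_x$, or $k=r^{-1}\pi^{\hat\lambda}\phi_x$ when $T>0$. The gradient of $k$, and its Hessian on regular balls, are polynomially bounded uniformly in $\hat\lambda$. Replacing $\hat\lambda$ by $\lambda_n$ changes the gradient by at most $|\log(\hat\lambda/\lambda_n)|$ times a polynomial. Taylor's formula, (2) and (3) therefore show that
$$\frac{y_x}{\sqrt m}\sum_i\big(k(\theta_{i,u})-k(\theta_{i,0})\big)$$
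equals $(GA_u)_x+o_P(1)$ in the first case and $(KA_u)_x+o_P(1)$ in the second. Since $\mathbb Ef_0(x)^2\le2$, part (a) follows.

**Step 4: fluctuations.** For (b), it remains to bound the suprema over $\lambda$ of
$$\Big|\sum_i\frac{\phi_x(\theta_{i,u})}{\sqrt m}\big(\mathbf 1\{X_i\le\lambda\}-\pi^\lambda(w_{i,u})\big)\Big|\quad\text{and}\quad\Big|\sum_i\frac{\phi_x(\theta_{i,0})}{\sqrt m}\pi^\lambda(w_{i,0})\Big|.\tag{4}$$
For fixed keys, fixed reals $\zeta_i$ and independent uniform signs $\varepsilon_i$, the quantity $Y=\sup_\lambda|\sum_i\varepsilon_i\zeta_i\mathbf 1\{X_i\le\lambda\}|$ is a maximal partial sum. By Lévy's inequality, its tail is at most twice that of the full sum [20]. Hence $\mathbb Ee^{sY}\le4e^{s^2|\zeta|^2/2}$ for $s>0$.

Conditionally on the past, symmetrization [20] bounds the moment generating function of the first supremum by that of $2Y$. For the second, write $\pi^\lambda(w_{i,0})=\mathbb E_\xi\mathbf 1\{X_i^0\le\lambda\}$ and apply Jensen's inequality, with $\varepsilon_i=a_{i,0}$.

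In both cases $|\zeta|^2\to|x|^2/2\le2$ in probability. Each supremum thus exceeds $v$ with probability at most $4e^{-v^2/24}+o(1)$. Taking $v=7\sqrt{\log t}$ and a union bound over rounds and samples proves (b).

**Step 5: local steps.** For large $m$, a local step changes a sub-model output by at most $C'm^{-1}\sum_i|\theta_{i,0}|^2$. This average tends to $d+1$. Hence $|z^e_{u,x}-z_{u,x}|\le C'$, and the intermediate value theorem gives (c).

**Step 6: margins at $T=0$.** With probability tending to one, all output weights stay in $[-2,2]$. Then $|w_{i,u}-w_{i,0}|\le C'S_u/\sqrt m$ and $|a_{i,u}-a_{i,0}|\le C'S_u|\theta_{i,0}|/\sqrt m$. The initially selected neurons therefore contribute at most $|f_0^n(x)|+C'S_u$ in absolute value, and $\mathbb Ef_0^n(x)^2\le2/r^2$.

Every score, and hence the selection threshold, moves by at most $C'S_u/\sqrt m$. By the central limit theorem for quantiles, the initial threshold is within $\sqrt{\log t/m}$ of $\tau_n$ w.h.p. For each fixed integer $j\ge1$, Chebyshev's inequality shows that at most $C'j\sqrt m$ initial scores lie within $j/\sqrt m$ of $\tau_n$, with probability tending to one. Only finitely many $j$ are needed, because $S_u\le\eta Et/r$.

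Consequently, the masks of rounds $0$ and $u$ differ on at most $C'(S_u+\sqrt{\log t})\sqrt m$ neurons. Each of these has $|\phi_x|\le2h_n/p_x\le2(\tau_n+1)/p_x$. Adding their contributions proves the claim. ∎

### A.2 Proof of Lemma 2

Let $Q(s)=1-(1-r)^{e^s}$. Then $Q(0)=r$, $0<Q'\le1/e$, and $Q''$ is bounded. Write $\pi_n=Q(h_n/T-\nu_n)$. Since $h_n\ge0$, $\mathbb Eh_n\le1$ and $\mathbb E\pi_n=r$,
$$r-1/T\le Q(-\nu_n)\le r.\tag{5}$$
This gives the bounds on $\pi_n$. Also $|\nabla\pi_n|\le1/T$. Each moment of $h_n$ and $|J_x|$ is bounded by an absolute constant, so the bound on $P_x$ follows.

For $U_x$, use
$$\omega_*b_n=\pi_n\int_0^1\prod_{n'\ne n}(1-s\pi_{n'})\,ds.$$
When all arguments lie in $[r/2,1]$, the derivative of the right side in $\pi_n$ is at most $C/N$. Each other partial derivative has magnitude at most $C/N^2$. Since $\omega_*\ge r/N$, and $b_n=1$ when all arguments equal $r$,
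$$|b_n-1|\le C|\pi_n-r|+\frac CN\sum_{n'}|\pi_{n'}-r|.$$
The right side has $L^4$ norm at most $C/T$. Hölder's inequality finishes the proof. ∎

## B PROOF OF THE CONVERGENCE THEOREM

Take $C_*=\max(26C_0,4/r)$, so that $\epsilon:=C_0/T\le\gamma/26$. Work on the event of Lemma 1, and set
$$V_u=\sum_xA_{u,x}y_xU_x,\qquad R=\max_{u\le t}\|V_u\|.$$
Normalizing the minimum-norm vector in (1) gives a unit vector $V^*$ with $y_x\langle J_x,V^*\rangle\ge\gamma$ for all $x$. By Lemma 2,
$$R\ge\langle V_t,V^*\rangle\ge\gamma S_t/2.\tag{6}$$

Lemmas 1 and 2 give $y_x\langle U_x,V_u\rangle\le z_{u,x}+Z+2\epsilon R$. Hence
$$\|V_{u+1}\|^2-\|V_u\|^2\le2\sum_xs_{u,x}(z_{u,x}+Z+2\epsilon R)+C's_u.$$
If $z_{u,x}>\log t$, Lemma 1(c) gives $s_{u,x}z_{u,x}\le C'(\log t)/t$. Summing over rounds yields, for large $t$,
$$R^2\le S_t(3\log t+4\epsilon R)+C'\log t\le\frac{6R\log t}{\gamma}+\frac{R^2}2+C'\log t.$$
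Thus $R\le13\gamma^{-1}\log t$, and (6) gives $S_t\le26\gamma^{-2}\log t$.

The function $\log|\ell'|$ is 1-Lipschitz, so Lemma 1(c) gives $\sum_{u<t}\sum_x|\ell'(z_{u,x})|\le C'\log t$. Moreover, $|z_{u,x}|\le C'\log t$ and $\ell(z)\le2(1+|z|)|\ell'(z)|$. This proves the first bound.

Global and sub-model margins differ by at most $2Z+\epsilon R$. Since $\log\ell$ is also 1-Lipschitz,
$$F_u\le e^{2Z}\,t^{13C_0/(\gamma T)}F_u^{\rm sub}.$$
As $e^{2Z}=t^{o(1)}$, the second bound follows. ∎

## C PROOFS OF THE FAILURE THEOREMS

### C.1 Common Computations

**Symmetry.** In both federations, an orthogonal *mirror* exchanges the clients and reverses all labels. It negates $e_0$, and in the runaway federation it also swaps $e_3$ and $e_4$. Add the permutations of $e_1,\dots,e_q$ and, in the runaway federation, the sign changes of $e_3$ and $e_4$. The resulting group has two orbits, the probes and the anchors, and it preserves $G$ and $K$. By convexity, (1) has a minimizer that is constant on orbits.

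**Scaling.** Multiplying all inputs and $T$ by $s\in(0,1)$ preserves $\pi_n$ and multiplies $J_x,P_x,U_x$ by $s$. Our dynamical arguments use only properties of $G$ and $K$ that survive positive scaling. It therefore suffices to prove Theorems 3 and 4 for $T$ above a constant.

**Probe features.** Define
$$g_\pm=\frac1q\sum_j\sigma(w_j\mp\alpha w_0),\quad\psi=g_+-g_-,\quad\delta=\pi_+-\pi_-,\quad\Delta=h_+-h_-.$$
A bar denotes the average over the two clients. Let $\Psi,\Phi,\Upsilon$ be $1/q$ times the sums over all probes of $y_xJ_x,\ y_xP_x,\ y_xU_x$, respectively. Since $\omega_*b_\pm=\pi_\pm(1-\pi_\mp/2)$,
$$\Psi=\nabla(a\psi),\qquad\Phi=\frac1r\nabla(a\delta\bar g+a\bar\pi\psi),\qquad\Upsilon=\frac{\delta}{\omega_*}\nabla(a\bar g)+\bar b\Psi.\tag{7}$$
Directly from the definition, for $1\le j\le q$,
$$w_0\psi\le0,\quad|\psi|\le2\alpha|w_0|,\quad-2\alpha\le\partial_0\psi\le0,\quad|\partial_j\psi|=q^{-1}\mathbf 1\{|w_j|<\alpha|w_0|\}.$$
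The last event has probability $(2/\pi)\arctan\alpha\in[\alpha/2,\alpha]$. Therefore
$$\frac\alpha{2q}\le\sum_{j=1}^q\mathbb E(\partial_j\psi)^2\le\|\Psi\|^2\le C\Big(\alpha^2+\frac\alpha q\Big).\tag{8}$$
In both constructions, $T\|\Psi\|\le C/L$ for $T\ge1$.

By symmetry $\nu_+=\nu_-$, and (5) shows that this value tends to zero as $T\to\infty$. Put $\kappa=Q'(0)>0$. Boundedness of $Q''$ implies that $T\delta-\kappa\Delta$ and its gradient tend to zero in $L^4$, uniformly over the constructions. Thus, with errors measured in norm,
$$T\Phi=\frac\kappa r\nabla(a\Delta\bar g)+O(1/L)+o(1),\qquad T\Upsilon=\frac{\kappa\Delta}{\omega_*}\nabla(a\bar g)+O(1/L)+o(1).\tag{9}$$
We write $\mu=\mathbb E\sigma(w_1)=1/\sqrt{2\pi}$.

### C.2 Proof of Theorem 2

Use the leaking federation. We allow any $p$, although $p=1/2$ suffices here. For large $L$ we have $2\alpha<p$ and $\Pr(h_\pm=0)<1-r$.

**Margin.** A symmetric combination in (1) has the form $\frac s2\nabla(aw_0)+\frac{1-s}2\Psi$ with $s\in[0,1]$. If $s\le1/2$, its $w_1,\dots,w_q$ components have norm at least $c/q$ by (8). Otherwise its $w_0$ component has magnitude at least $1/4-\alpha$. The margin is therefore at least $c/(1+T)$.

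**The masks differ.** Both clients select according to one nondecreasing function $\pi$ of their score. Since $\Delta=pw_0+(1-p)\psi$ has the sign of $w_0$, we have $\delta\psi\bar g\le0$ everywhere. We claim that, with $c$ independent of $L$,
$$\mathbb E[\delta\psi\bar g]\le-\frac{c\alpha}{1+T}.\tag{10}$$

Put $H=2/r$, $W=(H+1)/p$ and $Y=(1-p)g_-\le h_-$. Markov's inequality gives $r\le\pi(H)+1/H$, so $\pi(H)\ge r/2$. It also gives
$$\Pr\Big(\pi(Y)\le\frac{1+r}2\Big)\ge\frac{1-r}{1+r}.$$
The conditional laws of $(w_j+\alpha w_0)_{j=1}^q$ given $w_0=s$ and $w_0=s'$ have total variation distance at most $|s-s'|/\sqrt q$. Conditioning on any $w_0\in[W,W+1]$ therefore lowers this probability by at most $(W+2)/\sqrt q$. Combining this with the law of large numbers, for all large $q$ there is an event $\mathcal E$ of probability at least $c$ on which
$$w_0\in[W,W+1],\quad\pi(Y)\le\frac{1+r}2,\quad Y\le1,\quad\bar g\ge\frac14,\quad\#\{j\ge1:w_j\ge0\}\ge\frac q3.$$

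On $\mathcal E$ we have $\psi\le-\alpha/3$, $h_-=Y\le H$ and $h_+\ge H+1$. If $\pi(H)\ge(3+r)/4$, then $\delta\ge(1-r)/4$. This case includes $T=0$. Otherwise $v=1-\pi(H)$ lies in $[(1-r)/4,1-r/2]$, and
$$\delta\ge\pi(H+1)-\pi(H)=v-v^{e^{1/T}}\ge v(1-v^{1/T})\ge\frac c{1+T}.$$
This proves (10).

**Every update harms the probes.** We have $|\partial_0\bar g|\le\alpha$ and $|\partial_j\bar g|\le1/q$, so $\mathbb E|\nabla\psi\cdot\nabla\bar g|\le3\alpha^2$. By (7), (8) and (10),
$$\langle\Psi,\Upsilon\rangle\le C\alpha^2-\frac{c\alpha}{1+T}<0$$
when $L$ is large. For the anchor $e_0$,
$$\langle\Psi,U_{e_0}\rangle=\mathbb E\big[b_+\mathbf 1\{w_0>0\}(w_0\psi+\partial_0\psi)\big]<0,$$
because the integrand is nonpositive everywhere and negative on $\mathcal E$. By symmetry, $y_x\langle\Psi,U_x\rangle<0$ for every sample. Hence
$$\frac1{2q}\sum_{x\text{ probe}}(GA_u)_x\le-c'S_u.\tag{11}$$

**Training does not stop.** For every $T\ge0$, Lemma 1 gives $s_u\ge c'e^{-Z-C'S_u}$. Since $S_u$ is increasing, $S_ue^{C'S_u}\ge c'ue^{-Z}$. Thus
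$$S_u\ge c'\log t\qquad(t/2\le u\le t).\tag{12}$$
By Lemma 1(a), the mean global margin of the probes is at most $Z-c'\log t$. The inequality $\ell(z)\ge-z$ finishes the proof. ∎

### C.3 Proof of Theorem 3

Keep the leaking federation, choosing first $L$ and then $T$ sufficiently large. Write $A_u=A_u^\circ+A_u^\perp$, where $A_u^\circ$ averages $A_u$ over each orbit.

**The symmetric part.** As $T\to\infty$, the functions $\Delta-pw_0$ and $\bar g-\mu$ tend to zero in $L^4$, together with their gradients. By (9), up to errors $O(1/L)+o(1)$,
$$T\Phi=\frac{\kappa p\mu}r(w_0,ae_0),\qquad T\Upsilon=\frac{\kappa p\mu}{\omega_*}(w_0,0).$$
By Lemma 2, the sums of $y_xP_x$ and of $y_xU_x$ over the anchors both equal $(w_0,ae_0)+o(1)$. All four orbit-by-orbit block sums of $K$ are therefore positive. Together with (11) and symmetry, this gives
$$(KA_u^\circ)_x\ge c'S_u\ \text{ for all samples},\qquad(GA_u^\circ)_x\le-c'S_u\ \text{ for all probes}.\tag{13}$$

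**An energy for the remainder.** The space $\mathcal X$ of vectors summing to zero on each orbit is the orthogonal sum of three subspaces:

1. mirror-even vectors supported on the probes and summing to zero within each client;
2. mirror-odd vectors of the same kind;
3. mirror-odd vectors that are constant on each client's probes.

These are distinct isotypic components, so $K$ preserves each of them.

On each of the first two, permutation symmetry makes $K$ a scalar. To find its sign, take $v$ in the subspace with entries $\pm1$ on the four probes with $j\in\{1,2\}$ and zero elsewhere. The $w_1$ component of $J_v=\sum_xv_xy_xJ_x$ has squared norm at least $\alpha/2$. Since $\alpha$ has order $1/T$, Lemma 2 gives
$$v^\top Kv\ge\|J_v\|^2-C\|J_v\|/T-C/T^2>0.$$

The third subspace has a basis with entries $\pm1$ on the anchors and $\pm1/q$ on the probes, respectively. The corresponding fields $J_v$ are $\nabla(a|w_0|)$ and $(2\mu,0)+o(1)$. In this basis, the bilinear form of $K$ has matrix
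$$(k_{ij})=\begin{pmatrix}2&4\mu^2\\4\mu^2&4\mu^2\end{pmatrix}+o(1),$$
which has positive entries and positive determinant.

Let $\Lambda$ be diagonal, equal to $k_{21}/k_{12}$ on the anchors and $1$ on the probes. Then $\Lambda K$ is symmetric and positive definite on $\mathcal X$.

**The remainder is negligible.** Put $\mathcal Q_u=(A_u^\perp)^\top\Lambda KA_u^\perp$. Expanding the increment and summing over the two orbits $O$ gives
$$\mathcal Q_{u+1}-\mathcal Q_u\le\sum_O\frac{\Lambda_O}{|O|}\sum_{x,x'\in O}(s_{u,x}-s_{u,x'})\big((KA_u)_x-(KA_u)_{x'}\big)+C's_u.$$
Samples in one orbit have equal weights, and $|\ell'|$ is decreasing. By Lemma 1(b,c), the inequality $s_{u,x}>s_{u,x'}$ therefore implies $(KA_u)_x-(KA_u)_{x'}\le2Z+C'$.

It follows that $\mathcal Q_u\le C'ZS_u$. By (12), $|A_u^\perp|\le C'\sqrt{ZS_u}=o(S_u)$ uniformly for $u\in[t/2,t]$. Thus (13) holds for $A_u$ with a smaller constant. Lemma 1(a,b) and (12) give both conclusions, since the probes carry weight $1-p$ in each client. ∎

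### C.4 Proof of Theorem 4

Use the runaway federation. Define $g=\sigma(w_1)+\sigma(w_2)$ and
$$D=D_1+D_2,\qquad D_j=\sigma(\beta|w_3|-|w_j|)-\sigma(\beta|w_4|-|w_j|).$$
The identity $\sigma(u+v)+\sigma(u-v)=2\sigma(u)+\sigma(|v|-|u|)$ gives
$$\Delta=\frac{D+2\psi}6,\qquad\sum_{x\text{ anchor}}y_xJ_x=-\nabla(aD).$$
As $T\to\infty$, we have $\psi\to0$ and $\bar g\to g/2$ in $L^4$, together with their gradients. By (9), up to errors $O(1/L)+o(1)$,
$$T\Phi=\frac\kappa{12r}\nabla(aDg),\qquad T\Upsilon=\frac\kappa{12\omega_*}D\nabla(ag).\tag{14}$$

**Two signs.** Let $B=\beta\max(|w_3|,|w_4|)$. Then $|D|\le2B$, the gradient $\nabla D$ is bounded, and $D$ vanishes unless $\min(|w_1|,|w_2|)\le B$. As $\beta\to0$, expectations of $|D|$ and $D^2$ against fixed polynomially bounded weights are therefore $O(\beta^2)$ and $O(\beta^3)$, respectively.

First,
$$I_1:=\langle\nabla(aDg),\nabla(aD)\rangle=\mathbb E[g|\nabla D|^2]+O(\beta^2)\ge c\beta-O(\beta^2).$$
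Indeed, $g\ge\sigma(w_2)$, and $|\partial_1D|=1$ when $|w_1|$ lies between $\beta|w_3|$ and $\beta|w_4|$. This event is independent of $w_2$ and has probability at least $c\beta$.

Second,
$$I_2:=\langle\nabla(aDg),D\nabla(ag)\rangle=\mathbb E[D^2(g^2+|\nabla g|^2)]+\frac12\sum_{j=1}^2\mathbb E\big[g\,\partial_j(D^2)\mathbf 1\{w_j>0\}\big].$$
The first term is the ordinary gain from descent, and is $O(\beta^3)$. The second comes from re-ranking. Integration by parts over $w_j>0$ gives
$$\mathbb E\big[g\,\partial_j(D^2)\mathbf 1\{w_j>0\}\big]=-\mu\,\mathbb E[gD^2\mid w_j=0]+\mathbb E\big[D^2(w_jg-1)\mathbf 1\{w_j>0\}\big].$$
At $w_j=0$ we have $D_j=\beta(|w_3|-|w_4|)$, and $D_1D_2\ge0$ everywhere. Hence
$$I_2\le-\mu^2\beta^2\,\mathbb E(|w_3|-|w_4|)^2+O(\beta^3).$$

Fix $\beta$ so that $I_1>0>I_2$, and then take $L$ and $T$ sufficiently large. By (14) and Lemma 2, $\Phi$ has negative inner product with both $\Upsilon$ and $\sum_{x\text{ anchor}}y_xU_x$. Symmetry gives $y_x\langle\Phi,U_x\rangle<0$ for all twelve samples. By Lemma 1(b),
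$$\frac14\sum_{x\text{ probe}}z_{u,x}\le Z-c'S_u.\tag{15}$$

**Linear growth.** By (15), some probe always has margin at most $Z$, so $s_u\ge c'e^{-Z}$. After $O(Ze^Z)=t^{o(1)}$ rounds, the right side of (15) is negative and stays negative. From then on $s_u\ge c'$. Therefore $S_u\ge c't$ for $u\in[t/2,t]$, and (15) with $\ell(z)\ge-z$ gives $F_u^{\rm sub}\ge c't$.

**Margin.** A symmetric combination in (1) has the form $-\frac s8\nabla(aD)+\frac{1-s}2\Psi$. Its two terms are orthogonal, because negating $w_0$ preserves $D$ and negates $\psi$. The norm $\|\nabla(aD)\|$ is a positive constant, and (8) gives $\|\Psi\|\ge1/(2LT)$. The margin is thus at least $c/T$. ∎
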